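# Deciding Min-Cost Generalized Flow with Quadratic Losses Exactly in Polynomially Many Arithmetic Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

If every line of a network loses an amount of flow that is quadratic in its load, then the cheapest way to meet the demands is a min-cost generalized flow with quadratic losses. We study this problem for arbitrary nondecreasing concave quadratic gains and arbitrary convex quadratic arc costs.

The main result is a deterministic algorithm that reaches additive error $\varepsilon$ in the cost and in the demands. Its number of arithmetic operations is polynomial in the size of the network and in $\log\log(U/\varepsilon)$, where $U$ bounds the data. It needs neither strict feasibility, strict convexity, nor a lower bound on the marginal gains. Hence, in the unit-cost arithmetic model, feasibility can be decided and optimal costs compared exactly in polynomial time. The same follows for Rothschild's simplified dynamic optimal power flow problem.

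We also determine the complexity of cost comparison in the bit model. Deciding whether an additional arc lowers the optimal cost is polynomial-time equivalent to PosSLP, the sign problem for arithmetic circuits.

# 1 Introduction

A grid operator must know whether the demands can be met at all, and which of two plans meets them more cheaply. For alternating current, even the first question is strongly NP-hard [Bienstock and Verma, 2019]. Rothschild [2023] studied the simplification in which power can be steered and is lost quadratically. He reduced it to a static flow problem and gave an approximation scheme whose running time depends on how strictly feasible the instance is. He left open how to remove this dependence, how to detect infeasibility in polynomial time, and how to treat feasible instances that are not strictly feasible.

Faster approximation alone does not settle these questions. An arc with capacity $1$ and gain $x-x^2/2$ turns a shortfall $d$ at its tail into a shortfall $d^2/2$ at its head. A path of $m$ such arcs can therefore miss a demand by less than $2^{-2^m}$. At this accuracy, a running time polynomial in $\log(1/\varepsilon)$ is exponential.

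We reduce the dependence to a polynomial in $\log\log(1/\varepsilon)$, which answers the three questions in the arithmetic model. Chapter 2 develops the algorithm, Chapter 3 derives the exact results and the matching hardness, and Chapter 4 discusses the limitations.

## 1.1 Background

An *operation* is an addition, subtraction, multiplication, division or comparison of rational numbers. PosSLP asks whether a circuit with gates $+,-,\times$ and input $1$ computes a positive integer. A language can be decided in polynomially many operations exactly when it lies in $\mathrm P^{\mathrm{PosSLP}}$ [Allender et al., 2009].

Concave generalized flows go back to Truemper [1978]. Végh [2014] gave a combinatorial approximation algorithm for the maximization version, and Jiang et al. [2026] gave a faster one that allows convex arc costs. Both bounds are at least linear in $\log(1/\varepsilon)$. General real algebraic methods place the exact problem in the counting hierarchy [Meiburg, 2026]. To our knowledge, no polynomial bound on its arithmetic complexity was known.

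Exact algorithms are known when the constraints are linear. Végh [2016] solved ordinary flows with convex quadratic costs in strongly polynomial time. Cui et al. [2026] extended this to separable quadratic programs, with a dependence on the bit length of the matrix. For linear gains and linear costs we have the following result, which is our only optimization subroutine.

**Fact 1** [Dadush et al., 2024]. *Consider a linear program whose matrix, apart from bounds on single variables, has at most two nonzeros per column, or at most two per row. Optimal primal and dual solutions can be found, or shown not to exist, in a number of operations polynomial in its dimensions.*

Deciding algebraic questions by combining very fast convergence with separation bounds is an established idea [Tiwari, 1992; Etessami et al., 2012]. Our difficulty is to obtain such convergence when the program is degenerate and its multipliers span a doubly exponential range.

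## 1.2 Problem statements

Let $(V,A)$ be a digraph without loops, and put $m:=|V|+|A|$. Each node has a demand $b_v$, which is negative for a supply. Each arc has an interval $X_a=[0,u_a]$, a gain and a cost,

$$\gamma_a(x)=\mu_ax-r_ax^2,\qquad c_a(x)=\alpha_ax+\beta_ax^2 .$$

All data are rational. We assume that $r_a,\beta_a\ge0$ and that $\gamma_a$ is nondecreasing on $X_a$. A *flow* is a vector $x\in\prod_aX_a$. Its cost and its excess at $v$ are

$$c(x):=\sum_ac_a(x_a),\qquad e_v(x):=\sum_{a\in\delta^-_v}\gamma_a(x_a)-\sum_{a\in\delta^+_v}x_a-b_v .$$

**Program 1** (Min-cost generalized flow with quadratic losses).
*Given:* a network as above.
*Task:* minimize $c(x)$ over all flows with $e(x)\ge0$.

We denote the optimal value by $\mathrm{OPT}$, which is $\infty$ for an infeasible instance.

**Theorem 1.** *Suppose we are given an instance of Program 1 and an integer $K$ such that all data have absolute value at most $2^{2^K}$. Put $\varepsilon:=2^{-2^K}$. In $\mathrm{poly}(m,K)$ operations, a deterministic algorithm either correctly reports infeasibility or returns a flow with*
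$$e_v(x)\ge-\varepsilon\quad\forall v\in V,\qquad c(x)\le\mathrm{OPT}+\varepsilon .$$

**Theorem 2.** *Given a bound $L$ on the bit length of the input, $\mathrm{poly}(m,\log L)$ operations suffice to decide whether an instance of Program 1 is feasible, and to compare its optimal value with a rational number or with that of a second instance. For a feasible instance, a flow within distance $\delta$ of an optimal flow can be found in $\mathrm{poly}(m,\log L,\log\log(1/\delta))$ operations.*

**Theorem 3.** *Deciding whether adding a given arc lowers the optimal value of Program 1 lies in $\mathrm P^{\mathrm{PosSLP}}$. It is PosSLP-hard under many-one reductions, even for strictly feasible instances in which only one arc has a cost.*

The simplified dynamic optimal power flow problem has piecewise constant demands and convex piecewise linear production costs. By a time expansion, it maps in polynomial time to Program 1, preserving feasibility and the optimal value [Rothschild, 2023, Section 2.1]. The two decision statements of Theorem 2 hence hold for it as well.

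## 1.3 Outlook

As in the method of Kelley [1960], we replace the parabolas by tangents and solve linear programs. Rapid convergence requires tangents much closer to an optimal flow than the current error would suggest. We find them in four steps.

1. We solve the case of linear gains and quadratic costs.
2. We use this to estimate an optimal flow, and we relate errors in the estimate to the gain of a cycle.
3. We treat the case without costs, where the relevant cycles cannot generate flow.
4. We treat general costs, using the third step to certify progress.

Each iterative method below may slow down, but only near polynomially many thresholds. The algorithm never needs to know these thresholds.

# 2 Algorithm development

## 2.1 Conventions

We assume $K\ge m\ge3$. We allow each $X_a$ to be any closed bounded interval, with upper end $u_a$. We write $Y\lesssim Z$ for $Y\le m^{O(1)}Z$.

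We fix a number $N=m^{O(1)}$ of the form $2^{2^k}$ that dominates the finitely many polynomial factors appearing below. None of these factors depends on $N$. The *scales* are the numbers $R=N,N^2,N^4,\dots,R_{\max}$, where $R_{\max}=2^{2^{O(K)}}$ is sufficiently large. A subroutine uses its own values of $m$, $N$ and $R_{\max}$.

The notation $\rho\approx\sqrt{\theta/\kappa}$ means that $\theta\le\kappa\rho^2\le4\theta$, with $\rho=\infty$ if $\kappa=0$. Such numbers serve only as radii and grid spacings. If every length derived from $\rho$ exceeds the relevant capacity, its value is not needed. Otherwise it will lie between $2^{-2^{O(K)}}$ and $2^{2^{O(K)}}$, and binary search on the exponent finds it in $O(K)$ operations.

An *$R$-interval* is an interval $[t,R^{O(1)}t]$ with $t>0$.

**Lemma 1.** *Suppose each round of a process divides a positive quantity by at least $4/3$. Suppose also that, for every scale $R$, a round divides it by at least $\sqrt R$ unless it starts in a fixed set $\mathcal B_R$ covered by $M$ many $R$-intervals. Then $O(M(K+\log N))$ rounds divide it by $\sqrt{R_{\max}}$.*

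*Proof.* A round whose factor lies in $[R^{1/4},R^{1/2})$ starts in $\mathcal B_R$, and $O(1)$ such rounds start in each interval. A round whose factor is below $N^{1/4}$ starts in $\mathcal B_N$, and $O(\log N)$ such rounds start in each interval. Any other round has factor at least $\sqrt{R_{\max}}$. ∎

## 2.2 Solving the case of linear losses

We guess the active bounds by comparing their slacks at two error levels, and then take a weighted least squares step. Related ideas appear in the interior point methods of Vavasis and Ye [1996] and Monteiro and Tsuchiya [2005].

**Proposition 1.** *Let $Q=\{x\in\mathbb R^m:Mx=b,\ 0\le x\le u\}$ be nonempty, where $M$ has at most two nonzeros per column. Let $f(x)=\sum_j(\alpha_jx_j+\beta_jx_j^2)$, with $\beta\ge0$ and $u,|\alpha|,\beta\le2^{2^K}$. Then $f$ can be minimized over $Q$ to within $2^{-2^K}$ in $\mathrm{poly}(m,K)$ operations.*

*Proof.* We first eliminate the variables that are constant on $Q$. Fix a minimizer $x^*$, call $f(x)-f(x^*)$ the *error* of $x$, and put $\|d\|^2:=\sum_j\beta_jd_j^2$. Write the bounds as $s_i(x)\ge0$. The optimality conditions give $\lambda\ge0$ such that

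$$f(x)-f(x^*)=\sum_i\lambda_is_i(x)+\|x-x^*\|^2\qquad\text{whenever }Mx=b.\tag{1}$$

Let $\mathrm{LP}(y,\theta)$ minimize the linearization of $f$ at $y$ over those $x\in Q$ with $|x_j-y_j|\le\rho_j\approx\sqrt{\theta/\beta_j}$. On this set, $f$ exceeds its linearization by at most $4m\theta$. Fact 1 applies to this program, which we use in four ways.

*Halving.* Let $y\in Q$ have error at most $g$, and put $t:=1/(16m)$. By (1), $y+t(x^*-y)$ is feasible for $\mathrm{LP}(y,t^2g)$. The solution of that program thus has error at most $(1-t)g+4mt^2g\le(1-t/2)g$. Hence $O(m)$ calls halve the bound $g$.

*Testing.* Let $y\in Q$ have error $G$, and let $\iota$ be the linear decrease achieved by $\mathrm{LP}(y,\theta)$. If $G\le\theta$, then $\iota\le5m\theta$. If $G>\theta$, then the point $y+\sqrt{\theta/G}\,(x^*-y)$ shows that $\iota\ge\sqrt{\theta G}$. So the test $\iota\le5m\theta$ accepts whenever $G\le\theta$, and acceptance certifies $G\le25m^2\theta$.

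*Jumping.* If $\|y-x^*\|^2\le\theta$, then the solution of $\mathrm{LP}(y,\theta)$ has error at most $4m\theta$, even when $y\notin Q$.

*Measuring.* Let $\sigma_i(G)$ be the maximum of $s_i$ over the points of $Q$ with error at most $G$. This function is concave and nondecreasing. If $y$ is one such point, then all of them are feasible for $\mathrm{LP}(y,4G)$, where error and suboptimality differ by at most $16mG$. The suboptimality equals $\sum_j|\bar c_j||x_j-x'_j|$, for an optimal solution $x'$ and optimal reduced costs $\bar c$. Bounding each term by $17mG$ keeps all points of error at most $G$, and keeps only points of error at most $33m^2G$. Maximizing $s_i$ under these bounds therefore gives a number $\tilde\sigma_i(G)$ with
$$\sigma_i(G)\le\tilde\sigma_i(G)\le33m^2\sigma_i(G).$$

A round starts with $y\in Q$ and a certified error bound $g$. For each scale $R$, put $I:=\{i:\tilde\sigma_i(g)\le\tilde\sigma_i(R^4g)/R^2\}$. By solving a linear system, find the minimizer $z$ of

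$$f(x)+Rg\sum_{i\in I}\Big(\frac{s_i(x)}{\tilde\sigma_i(g)}\Big)^2+\frac gR\sum_{i\notin I}\Big(\frac{s_i(x)-s_i(y)}{\tilde\sigma_i(g)}\Big)^2$$

subject to $Mx=b$. Suppose that

$$s_i(x^*)\le\sigma_i(g)/R\quad\forall i\in I,\qquad\lambda_i\sigma_i(g)\le g/R\quad\forall i\notin I.\tag{2}$$

Then each penalty is at most $g/R$ at $x^*$. By (1), we always have $\lambda_i\sigma_i(g)\le g$. Completing squares shows that $\lambda_is_i(x)$ plus the $i$-th penalty is at least $-m^{O(1)}g/R$ for every $x$. Hence $\|z-x^*\|^2\lesssim g/R$, and jumping followed by testing certifies an error of at most $g/\sqrt R$. The round keeps the best certified result among all scales and halving.

Finally, suppose (2) fails for $i$. Put $\psi(G):=\sigma_i(G)/s_i(x^*)$ if $i\in I$, and $\psi(G):=G/(\lambda_i\sigma_i(G))$ otherwise. In both cases, $\psi$ is nondecreasing and at least $1$. The definition of $I$ gives $\psi(R^4g)\ge R\psi(g)$, so
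$$\psi(g)<R\le\psi(R^4g).$$
This confines $g$ to one $R$-interval for each of the $O(m)$ functions $\psi$. The initial error is at most $2^{2^{O(K)}}$, so Lemma 1 finishes the proof. ∎

## 2.3 Prices and tangents

Until Section 2.8, we assume that the instance is feasible. At prices $p\in\mathbb R^V_{\ge0}$, an arc $a=(v,w)$ earns

$$\pi^p_a(x):=p_w\gamma_a(x)-p_vx-c_a(x).$$

The coefficient of $-x^2$ here is $\kappa_a(p):=p_wr_a+\beta_a$. Let $x_a(p)$ be a *best response*, that is, a maximizer of $\pi^p_a$ on $X_a$. Put

$$D^p_a(x):=\pi^p_a(x_a(p))-\pi^p_a(x),\qquad D^p(x):=\sum_aD^p_a(x_a).$$

The dual function is $\Phi(p):=\max_x\{p\cdot e(x)-c(x)\}$, and we put $\operatorname{gap}(p):=\Phi(p)+\mathrm{OPT}\ge0$. Direct computation gives

$$D^p(x)+p\cdot e(x)=\Phi(p)+c(x)=\operatorname{gap}(p)+c(x)-\mathrm{OPT},\tag{3}$$

$$D^p_a(x)\ge\kappa_a(p)\,(x-x_a(p))^2,\tag{4}$$

$$(\pi^p_a)'(x)\,(y-x)=D^p_a(x)-D^p_a(y)+\kappa_a(p)(y-x)^2.\tag{5}$$

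Let $T_a\subseteq X_a$ be a finite set containing both ends of $X_a$. The envelopes of the tangents at the points of $T_a$ are

$$\gamma^T_a(x)=\gamma_a(x)+r_a\operatorname{dist}(x,T_a)^2,\qquad c^T_a(x)=c_a(x)-\beta_a\operatorname{dist}(x,T_a)^2.$$

They define a relaxation with excess $e^T$ and dual function $\Phi^T\ge\Phi$. Its linear pieces can be modelled as parallel arcs, so Fact 1 applies to it.

Given a flow $x^*$, let $\mathrm{cell}_a$ be the length of the shortest interval that contains $x^*_a$ and has its ends in $T_a$.

**Lemma 2.** *If $x^*$ is a best response to $p$ and $0\le\kappa\le\kappa_a(p)$, then*
$$\kappa\operatorname{dist}(x,T_a)^2-D^p_a(x)\le\kappa\,\mathrm{cell}_a^2\qquad\forall x\in X_a .$$
*In particular, $\Phi^T(p)\le\Phi(p)+\sum_a\kappa_a(p)\,\mathrm{cell}_a^2$.*

*Proof.* Inside that interval, $\operatorname{dist}(x,T_a)\le\mathrm{cell}_a$. Outside it, $\operatorname{dist}(x,T_a)\le|x-x_a^*|$, and (4) applies. ∎

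## 2.4 Estimating an optimal flow

In this section we fix an optimal flow $x^*$, prices $h>0$ with $\operatorname{gap}(h)\le g$, and a scale $R$. We assume that $h,g,1/g\le2^{2^{O(K)}}$. We write $\nu_a(p):=(\pi^p_a)'(x^*_a)$.

**Lemma 3.** *In $\mathrm{poly}(m,K)$ operations we can compute a flow $\hat x$ such that $\Delta:=\hat x-x^*$ has the following properties.*

1. *$\kappa_a(h)\Delta_a^2\le6g$ for every arc.*
2. *There are prices $q\in[h/2,2h]$ with $\operatorname{gap}(q)\le g$ and $\nu_a(q)\Delta_a\ge\frac12\kappa_a(h)\Delta_a^2-6g/R^3$ for every arc.*
3. *The numbers $d_v:=\sum_{a\in\delta^-_v}\gamma'_a(x^*_a)\Delta_a-\sum_{a\in\delta_v^+}\Delta_a$ satisfy $h_v|d_v|\lesssim R^3g$.*
4. *If $0\le p\lesssim h$ and $\operatorname{gap}(p)\lesssim g$, then $|\nu_a(p)\Delta_a|\lesssim R^3g$ for every arc.*

*Proof.* The linearization of $h_ve_v$ at $x(h)$ is
$$\lambda_v(x):=h_ve_v(x)+\sum_{a\in\delta^-_v}h_vr_a(x_a-x_a(h))^2 .$$
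Use Proposition 1 to minimize $D^h(x)$ subject to $|\lambda_v(x)|\le R^3g$ for all $v$, to within $g/R^3$. Call the result $\hat x$.

By (3) and (4), we have $D^h(x^*)\le g$ and $0\le\lambda_v(x^*)\le g$. Hence $D^h(\hat x)\le2g$, and (4) gives Property 1. Property 3 follows, since
$$d_v=e_v(\hat x)-e_v(x^*)+\sum_{a\in\delta^-_v}r_a\Delta_a^2 .$$

For Property 2, let $z$ be optimal multipliers of this quadratic program, and put $\mathcal L(x):=D^h(x)-z\cdot\lambda(x)$. The optimal value equals $\min\mathcal L-R^3g\|z\|_1$ and is nonnegative. Evaluating $\mathcal L$ at $x^*$ and at $\hat x$ gives
$$\|z\|_1\le\sigma:=\frac1{R^3-1},\qquad\mathcal L(\hat x)\le\min\mathcal L+\frac g{R^3}.$$
Put $q_v:=h_v(1+(1-\sigma)z_v)$. By (3),
$$D^q(x)+\Phi(h)-\Phi(q)=(1-\sigma)\mathcal L(x)+\Big[\sigma D^h(x)+(1-\sigma)\sum_{a=(v,w)}z_wh_wr_a(x_a-x_a(h))^2\Big].$$
By (4), the bracket lies in $[0,2\sigma D^h(x)]$. Minimizing over $x$ gives
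$$\Phi(h)-\Phi(q)\ge(1-\sigma)\min\mathcal L\ge0 .$$
Evaluating at $\hat x$ then gives $D^q(\hat x)\le g/R^3+4\sigma g\le6g/R^3$. Now (5) yields Property 2.

For Property 4, (5) shows that $\nu_a(p)\Delta_a\lesssim g$ on every arc. The lower bounds then follow from
$$\sum_a\nu_a(p)\Delta_a=\sum_a\nu_a(h)\Delta_a+(p-h)\cdot d\ge-2g-m^{O(1)}R^3g.\qquad∎$$

Put $\rho_a\approx\sqrt{g/\kappa_a(h)}$. To *add the anchor* $z$, where $z$ is a flow, we add to each $T_a$ all points of $X_a$ of the form
$$z_a+\frac{i\rho_a}{NS},\qquad i\in\mathbb Z,\quad|i|\le N^2,\quad S\in\{1,2,4,16,256,\dots,R_{\max}\}.$$
Afterwards,

$$|x^*_a-z_a|\le N\rho_a/S\quad\Longrightarrow\quad\mathrm{cell}_a\le\rho_a/(NS).\tag{6}$$

To *refine at $(h,g)$*, we add the anchors $x(h)$ and $u$, and the anchor $\hat x$ for every scale. The first anchor ensures that $\mathrm{cell}_a\le\rho_a/N$. Since $\gamma_a$ is nondecreasing, we have $\gamma_a'(x^*_a)\ge2r_a(u_a-x^*_a)$. The other anchors therefore ensure that

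$$\mathrm{cell}_a>\frac{\rho_a}{NR}\quad\Longrightarrow\quad\gamma_a'(x_a^*)\ge\frac{2r_a\rho_a}R\quad\text{and}\quad\kappa_a(h)\Delta_a^2\ge\frac g{R^2}.\tag{7}$$

We next study the last inequality in (7). As in the classical relabelling technique [Goldberg et al., 1991], we change the unit at each node so that $\Delta$ becomes almost an ordinary circulation. For $y\in\mathbb R^V$ and $a=(v,w)$, put
$$\Pi_a(y):=(y_w\gamma_a'(x^*_a)-y_v)\Delta_a ,$$
so that $\Pi_a(p-p')=(\nu_a(p)-\nu_a(p'))\Delta_a$. Given a vector $\omega$ with $0\le\omega\lesssim h$, call $y$ *admissible* if $|y|\le\omega$ and $|\Pi_a(y)|\le R^4g$ for every arc.

**Lemma 4.** *Suppose that $\omega$ and $\hat y$ are admissible, and that $\Pi_a(\hat y)\ge\nu_a(q)\Delta_a$ for every arc. Let $a=(v,w)$ satisfy*
$$\kappa_a(h)\Delta_a^2\ge g/R^2,\qquad F:=|\omega_v\Delta_a|\ge R^{19}g .$$
*Then $|\hat y_w|\ge\omega_w/R^7$. Moreover, let $y$ be admissible, with $y_w\hat y_w>0$ and $|y_w|\ge\omega_w/R^8$. Then some arc $a'=(v',w')$ satisfies*
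$$|\omega_{v'}\Delta_{a'}|\ge\frac F{2m},\qquad\frac{\Pi_{a'}(y)}{|\omega_{v'}\Delta_{a'}|}\ge\frac g{R^{11}F}.$$

*Proof.* Regard $f_{a'}:=\omega_{v'}\Delta_{a'}$ as an ordinary signed flow. Its net inflow at a node $i$ is $\omega_id_i-\sum_{a'\in\delta^-_i}\Pi_{a'}(\omega)$, so its total imbalance is at most $F/2$. Decompose $f$ into paths and at most $m$ cycles, all following the signs of $f$. Then some cycle $C$ through $a$ has $|f_{a'}|\ge F/(2m)$ on all its arcs. As $|\Pi_{a'}(\omega)|<|f_{a'}|$ on $C$, the vector $\omega$ is positive on all nodes of $C$.

For any admissible $y$, put $\zeta:=y/\omega$ on these nodes. Then
$$\Pi_{a'}(y)=(\zeta_{w'}-\zeta_{v'})f_{a'}+\zeta_{w'}\Pi_{a'}(\omega).$$
Thus $\zeta$ varies by at most $4m^2R^4g/F$ along $C$. After division by $|f_{a'}|$, the first terms telescope around $C$. With $\eta:=\sum_{a'\in C}\Pi_{a'}(\omega)/|f_{a'}|$, we obtain $|\eta|\le2m^2R^4g/F$ and

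$$\Big|\sum_{a'\in C}\frac{\Pi_{a'}(y)}{|f_{a'}|}-\frac{y_w}{\omega_w}\,\eta\Big|\le8m^4\Big(\frac{R^4g}F\Big)^2\le\frac{8m^4g}{R^{11}F}.\tag{8}$$

For $y=\hat y$, Property 2 of Lemma 3 bounds the sum from below by $g/(2R^2F)-12m^2g/(R^3F)$. Hence
$$\frac{\hat y_w}{\omega_w}\,\eta\ge\frac g{4R^2F}.$$
The upper bound on $|\eta|$ now gives the first claim. We also see that $\eta$ has the sign of $\hat y_w$ and that $|\eta|\ge g/(4R^2F)$. For the vector $y$ of the second claim, the sum in (8) is therefore at least $g/(8R^{10}F)$. Its largest term gives $a'$. ∎

## 2.5 Solving the case without costs

When $c=0$, every feasible flow is optimal, and $\operatorname{gap}=\Phi$ is sublinear.

**Proposition 2.** *Suppose that $c=0$ and that some flow has $e_v\ge2^{-2^K}$ for all $v$. In $\mathrm{poly}(m,K)$ operations we can compute $h>0$ with $\Phi(h)\le1$ such that some flow satisfies $h_ve_v\ge1/(2m^2)$ for all $v$.*

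**Algorithm 1** (One round without costs). Initially, each $T_a$ consists of the two ends of $X_a$.

1. For each $v$, compute $\tau_v:=\max\{e^T_v(x):e^T(x)\ge0\}$. Compute also a dual solution $p^{(v)}\ge0$, with $p^{(v)}_v\ge1$ and $\Phi^T(p^{(v)})=\tau_v$.
2. Put $h:=\frac1m\sum_vp^{(v)}/\tau_v$.
3. Refine at $(h,1)$, keeping all earlier tangents.

*Proof of Proposition 2.* Step 2 ensures that $\Phi(h)\le1$ and $h_v\ge1/(m\tau_v)$. By (3) and the hypothesis, $h\le2^{2^K}$.

Let $x^*$ maximize $\sum_v\log e_v(x)$, and put $p^*_v:=1/e_v(x^*)$. Then $x^*$ is a best response to $p^*$, and $\Phi(p^*)=|V|$. We track
$$\Lambda:=\max_vp^*_v\tau_v .$$
It never increases, and it is initially at most $2^{2^{O(K)}}$. We always have $p^*\le m\Lambda h$, so the claim holds with the flow $x^*$ once $\Lambda\le2m$.

By weak duality and Lemma 2, the next value of $\Lambda$ satisfies
$$\Lambda'\le\Phi^T(p^*)\le m+\sum_{a=(v,w)}p^*_wr_a\,\mathrm{cell}_a^2 .$$
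Since $\mathrm{cell}_a\le\rho_a/N$, this gives $\Lambda'\le m+\Lambda/4$.

For arcs with $r_a>0$, define the constants

$$W_a:=p^*_w\,\gamma_a'(x^*_a)^2/r_a .\tag{9}$$

We claim that $\Lambda'\le m+\Lambda/R$ unless $R^{-3}\Lambda\le W_a\le R^{50}\Lambda$ for some arc. These exceptions form at most $m$ many $R$-intervals, so Lemma 1 then finishes the proof.

Suppose that no exception occurs, but that $p^*_wr_a\mathrm{cell}_a^2>\Lambda/(mR)$ for some $a=(v,w)$. From $\mathrm{cell}_a\le\rho_a/N$ we get $p^*_w/h_w\ge\Lambda/R$. From $p^*\le m\Lambda h$ we get $\mathrm{cell}_a>\rho_a/(NR)$. Thus (7) applies. Its first inequality gives $W_a\ge\Lambda/R^3$, and hence $W_a>R^{50}\Lambda$. Its second inequality then gives
$$(h_w\gamma_a'(x^*_a)\Delta_a)^2=W_a\cdot\frac{h_w}{p^*_w}\cdot h_wr_a\Delta_a^2\ge R^{47}.$$

Take $\omega:=2h$, $\hat y:=q$ and $y:=p^*/(m\Lambda)$. Since $c=0$, we have $\Pi_a(p)=\nu_a(p)\Delta_a$, so all three are admissible by Lemma 3. Moreover,
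$$F\ge2h_w\gamma_a'(x_a^*)|\Delta_a|-R^4\ge R^{19},\qquad y_w\ge\frac{\omega_w}{2mR}.$$
Lemma 4 thus gives an arc with $\nu_{a'}(p^*)\Delta_{a'}>0$. This contradicts that $x^*$ is a best response to $p^*$. ∎

## 2.6 Certifying prices

We return to general costs. In this section and the next, we assume that some flow $x^0$ has $e_v(x^0)\ge2^{-2^K}$ for all $v$. By Slater's condition, we can fix an optimal flow $x^*$ and prices $p^*$ with gap zero. Applying (3) to $x^0$ shows that prices with gap at most $2^{2^{O(K)}}$ are themselves at most $2^{2^{O(K)}}$.

**Definition 1.** A flow $\bar x$ and prices $h$ form a *$g$-central pair* if
$$c(\bar x)+\Phi(h)\le g\qquad\text{and}\qquad h_ve_v(\bar x)\ge\frac g{100m^3}\quad\forall v\in V.$$

These conditions can be checked directly. They imply that $\bar x$ is feasible, that $c(\bar x)\le\mathrm{OPT}+g$, and that $\operatorname{gap}(h)\le g$.

**Lemma 5.** *Given $p$ and $g$ with $\operatorname{gap}(p)\le g$ and $g,1/g\le2^{2^{O(K)}}$, we can compute a $25mg$-central pair in $\mathrm{poly}(m,K)$ operations.*

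*Proof.* We have $D^p_a(x)=s|x-x_a(p)|+\kappa_a(p)(x-x_a(p))^2$ for some $s\ge0$. Restrict $X_a$ to the points within $\min\{4g/s,\rho\}$ of $x_a(p)$, where $\rho\approx\sqrt{4g/\kappa_a(p)}$. Then $D^p_a\le20g$ on the restricted interval, and $D^p_a\ge4g$ at any new end.

By (3), the restricted network contains every feasible flow of cost at most $\mathrm{OPT}+g$. A suitable convex combination of $x^*$ and $x^0$ is such a flow, with all excesses at least $2^{-2^{O(K)}}$. So we may delete the costs and apply Proposition 2 to the restricted network. Let $h^0$ be the result, and put $h:=p+gh^0$.

We first bound $\operatorname{gap}(h)$. Apply (3) at $x^*$, once for $p$ and once for $gh^0$ in the restricted network without costs. This gives $h\cdot e(x^*)\le2g$ and
$$\pi^h_a(x)-\pi^h_a(x^*_a)\le2g-D^p_a(x)$$
on each restricted interval. The left side is negative at any new end, so by concavity it stays negative beyond that end. Hence $D^h_a(x^*_a)\le2g$ for all $a$, and $\operatorname{gap}(h)\le2mg$.

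We next show that a suitable flow exists. By Proposition 2, some restricted flow $x'$ has $e_v(x')\ge\theta_v:=g/(2m^2h_v)$ for all $v$. Among the flows that lie coordinatewise between $x^*$ and $x'$ and satisfy $e\ge\theta$, let $x$ be closest to $x^*$ in the $\ell_1$-norm. We claim that
$$e_v(x)\le\max\{\theta_v,e_v(x^*)\}\qquad\forall v\in V.$$
Otherwise, $v$ has an incoming arc with $x_a>x_a^*$ or an outgoing arc with $x_a<x^*_a$. Moving this $x_a$ slightly towards $x^*_a$ keeps $e_v\ge\theta_v$ and does not lower the excess at the other end. This contradicts the choice of $x$.

Now (3) for $p$ gives $c(x)\le\mathrm{OPT}+22mg$, and (3) for $h$ gives $D^h(x)\le24mg$. Hence $|x_a-x_a(h)|\le N\rho_a$, where $\rho_a\approx\sqrt{g/\kappa_a(h)}$.

On these ranges, replace $\gamma_a$ and $c_a$ by their linear interpolants with spacing at most $\rho_a/N$. This lowers the gain of an arc into $w$ by at most $g/(h_wN^2)$ and raises its cost by at most $g/N^2$. Minimize the interpolated cost subject to interpolated excesses of at least $\theta/2$. The flow $x$ is feasible for this linear program. Its solution $\bar x$ thus has $e(\bar x)\ge\theta/2$ and $c(\bar x)\le\mathrm{OPT}+23mg$, so $(\bar x,h)$ is $25mg$-central. ∎

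## 2.7 Solving the general case

Let $S(G):=\{p\ge0:\operatorname{gap}(p)\le G\}$. We measure the extent of this set by
$$\xi^\pm_v(G):=\max_{p\in S(G)}\pm(p_v-p^*_v),\qquad\xi_v:=\xi^+_v+\xi^-_v .$$
These functions are nondecreasing, and convexity gives $\xi_v(tG)\le t\,\xi_v(G)$ for $t\ge1$.

Let $(\bar x,h)$ be $g$-central, let $\rho_a\approx\sqrt{g/\kappa_a(h)}$, and put $P:=200m^3$. Let $Z$ consist of all $p\in[0,Ph]$ such that
$$(\pi^p_a)'(\bar x_a)\,(y-\bar x_a)\le5Pg\qquad\text{for all }a\text{ and all }y\in X_a\text{ with }|y-\bar x_a|\le\rho_a .$$
For each arc $(v,w)$, this only bounds $\gamma_a'(\bar x_a)p_w-p_v$ from above and below. Hence $Z$ is closed under coordinatewise minima and maxima.

**Lemma 6.** *We have $S(g)\subseteq Z$. For every $p\in Z$, the prices $(p+h)/2$ have gap $\lesssim g$.*

*Proof.* For $p\in S(g)$, (3) gives $D^p(\bar x)+p\cdot e(\bar x)\le2g$. Thus $p\le Ph$, and (5) gives the remaining inequalities.

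For $p\in Z$, the midpoint $p^\circ:=(p+h)/2$ lies in $Z$ and has $\kappa_a(p^\circ)\ge\kappa_a(h)/2$. For any $y\in X_a$, with $t:=|y-\bar x_a|/\rho_a$, we get
$$\pi^{p^\circ}_a(y)-\pi^{p^\circ}_a(\bar x_a)\le5Pg\max\{1,t\}-gt^2/2\lesssim g .$$
Also $p^\circ\cdot e(\bar x)\le Pg$, so (3) proves the claim. ∎

Let $\ell$ and $\ell+\omega$ be the least and greatest elements of $Z$. We can compute $\ell$ by Fact 1. Lemma 6 gives

$$\ell\le p^*\le\ell+\omega,\qquad\ell\le h,\qquad\xi(g)\le\omega\lesssim\xi(g).\tag{10}$$

So $\ell$ is a part of the optimal prices that is already known. Losses valued at $\ell$ are ordinary quadratic costs, which Proposition 1 can handle. At first, only the remainder $p^*-\ell$ needs accurate tangents.

**Algorithm 2** (One round with costs). The input is a $g$-central pair $(\bar x,h)$.

1. Start with the ends of each $X_a$, and refine at $(h,g)$.
2. Compute $\ell$. Minimize $D^\ell(x)$ subject to $e^T(x)\ge0$, to within $g/R_{\max}^2$. Add the result $z$ as an anchor.
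3. Compute a minimizer $p'\ge0$ of $\Phi^T$.
4. For every scale $R$, run Lemma 5 on $(p',g/R)$. Abandon any call that is undefined, exceeds its time bound or returns a pair that is not central. Return the central pair with the smallest parameter.

Proposition 1 applies in Step 2 once each arc is replaced by a lossless arc carrying the quadratic cost, followed by parallel linear arcs.

The next lemma is the core of the analysis. An arc causes little error if the price at its head is almost known, or if $p^*$ is far below $h$ there. In the remaining case, the uncertainty in that price either shrinks soon or persists at much smaller gaps. If it persists, Lemma 4 shows that $\hat x$ is accurate, except near a few thresholds.

**Lemma 7.** *For every scale $R$ there is a fixed set $\mathcal B_R$, covered by $O(m^2)$ many $R$-intervals, with the following property. If $g\notin\mathcal B_R$, then after Step 1 every arc $a=(v,w)$ satisfies*
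$$(p^*_w-\ell_w)\,r_a\,\mathrm{cell}_a^2\le g/R^2 .$$

*Proof.* Define $W_a$ by (9) for the present $x^*$ and $p^*$, and put $s_a:=|\nu_a(p^*)|$. Let $\mathcal B_R$ consist of all $g$ that satisfy one of the following conditions.

- **(B1)** For some arc, $R^{-4}g\le W_a\le R^{50}g$.
- **(B2)** For some node $w$ and some sign, $R^{-10}p^*_w\le\xi^\pm_w(g)\le R^3p^*_w$ and $\xi^\pm_w(g/R^{26})<\xi^\pm_w(g)/R$.
- **(B3)** For some arcs $a$ and $a'=(v',w')$, the number $\xi_{v'}(g)\sqrt g$ is within a factor $R^{15}$ of $s_{a'}\sqrt{W_a}>0$.

Condition (B1) gives one $R$-interval per arc. Condition (B3) gives one per pair of arcs, as $\xi_{v'}$ is nondecreasing. For (B2), fix the node and the sign, and consider values of $g$ that satisfy it and are pairwise at least a factor $R^{26}$ apart. From each to the next smaller one, $\xi^\pm_w$ drops by a factor $R$, while staying in a range of ratio $R^{13}$. There are hence at most $14$ such values, so $O(1)$ intervals suffice.

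Now let $g\notin\mathcal B_R$, and suppose the claim fails for $a=(v,w)$. Since $\mathrm{cell}_a\le\rho_a/N$, we have $p^*_w-\ell_w\ge\kappa_a(h)/(r_aR^2)$. Together with (10) and $p^*,\omega\le Ph$, this gives

$$p^*_w,\ \omega_w\in[R^{-2},R]\cdot\kappa_a(h)/r_a .\tag{11}$$

From $p^*\le Ph$ we also get $\mathrm{cell}_a>\rho_a/(NR)$, so (7) applies. Its first inequality gives $W_a\ge g/R^4$. As (B1) fails, $W_a>R^{50}g$. By (7), (11) and Lemma 3,
$$(\omega_w\gamma_a'(x_a^*)\Delta_a)^2=W_a\cdot\frac{\omega_w}{p^*_w}\cdot\frac{\omega_wr_a}{\kappa_a(h)}\cdot\kappa_a(h)\Delta_a^2\in[R^{-7},R^5]\cdot W_ag .$$

By Lemma 6, $\omega$ is twice the difference of two price vectors in $Z$ with gap $\lesssim g$. So $\omega$ is admissible by Lemma 3, as is $p-p^*$ for every $p\in S(g)$. In particular, $F:=|\omega_v\Delta_a|$ differs from $|\omega_w\gamma_a'(x_a^*)\Delta_a|$ by at most $R^4g$. Therefore

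$$F\in[R^{-4},R^3]\cdot\sqrt{W_ag},\qquad F\ge R^{19}g.\tag{12}$$

Since $x^*$ is a best response to $p^*$, we have $\nu_{a'}(p^*)\Delta_{a'}=-s_{a'}|\Delta_{a'}|$ on every arc. Thus Lemma 4 applies with $\hat y:=q-p^*$. Taking the sign of $\hat y_w$, we get
$$\omega_w/R^7\le\xi^\pm_w(g)\le\omega_w .$$
By (11), the first half of (B2) holds, so its second half fails. Hence there is a $p''\in S(g/R^{26})$ such that $y:=p''-p^*$ satisfies $y_w\hat y_w>0$ and $|y_w|\ge\omega_w/R^8$.

Let $a'=(v',w')$ be the arc that Lemma 4 gives for this $y$. We have
$$\Pi_{a'}(y)=\nu_{a'}(p'')\Delta_{a'}+s_{a'}|\Delta_{a'}| .$$
Applying (5) at $x^*_{a'}$ with the step $R^{-13}\Delta_{a'}$ shows that the first term is $\lesssim g/R^{13}$. By Lemma 3, the second term is at most $R^4g$. Dividing by $|\omega_{v'}\Delta_{a'}|\ge F/(2m)$, we obtain
$$\frac g{2R^{11}F}\le\frac{s_{a'}}{\omega_{v'}}\le\frac{2mR^4g}F .$$
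Together with (10) and (12), this implies (B3), a contradiction. ∎

**Lemma 8.** *Algorithm 2 returns a $g'$-central pair with $g'\le g/2$. If $g\notin\mathcal B_R$, then $g'\le g/\sqrt R$.*

*Proof.* Since $\Phi(p')\le\Phi^T(p')\le\Phi^T(p^*)$, Lemma 2 gives

$$\operatorname{gap}(p')\le\sum_a\kappa_a(p^*)\,\mathrm{cell}_a^2 .\tag{13}$$

As $p^*\le Ph$ and $\mathrm{cell}_a\le\rho_a/N$, this is at most $g/N$. Step 4 therefore succeeds at scale $N$, which proves the first claim.

Now let $g\notin\mathcal B_R$. For every $x$ that is feasible in Step 2, we have $(p^*-\ell)\cdot e^T(x)\ge0$. By (3) and Lemmas 2 and 7,
$$D^\ell(x)\ge\operatorname{gap}(\ell)+\sum_{a=(v,w)}\Big(D^{p^*}_a(x_a)-(p^*_w-\ell_w)r_a\operatorname{dist}(x_a,T_a)^2\Big)\ge\operatorname{gap}(\ell)-\frac{mg}{R^2}.$$
The flow $x^*$ is feasible in Step 2 and has $D^\ell(x^*)\le\operatorname{gap}(\ell)$. So both $x^*$ and $z$ are within $mg/R^2$ of optimal for that quadratic program. Hence
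$$\sum_a\kappa_a(\ell)(z_a-x^*_a)^2\le4mg/R^2 .$$

If $\kappa_a(\ell)\ge\kappa_a(h)/R$, then (6) gives $\mathrm{cell}_a\le\rho_a/(N\sqrt R)$ after Step 2. Otherwise we use $\mathrm{cell}_a\le\rho_a/N$. In both cases, $\kappa_a(\ell)\,\mathrm{cell}_a^2\le4g/(N^2R)$.

Finally, $\kappa_a(p^*)=\kappa_a(\ell)+(p^*_w-\ell_w)r_a$, so (13) and Lemma 7 give $\operatorname{gap}(p')\le g/R$. Step 4 succeeds at scale $R$, with $25mg/R\le g/\sqrt R$. ∎

## 2.8 Final algorithm

*Proof of Theorem 1.* Lower every demand by $\varepsilon$. If the given instance is feasible, then the new one satisfies the assumption of Section 2.6, and its optimal value is no larger.

The prices $p=0$ have gap at most $2^{2^{O(K)}}$, so Lemma 5 provides a first central pair. Repeat Algorithm 2 until $g\le\varepsilon$, and return $\bar x$. By Lemmas 1, 7 and 8, this takes $O(m^2K)$ rounds of $\mathrm{poly}(m,K)$ operations each.

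Any flow returned meets the stated guarantees, because centrality is checked. If a step fails or the time bound is exceeded, then the given instance was infeasible, and we report this. ∎

# 3 Exact decisions

## 3.1 From high accuracy to exact answers

We use the following consequence of quantifier elimination [Renegar, 1992] and Cauchy's root bound.

**Fact 2.** *Let $Y\subseteq\mathbb R$ be defined by a first-order formula with $O(m)$ variables, $O(1)$ quantifier blocks, and $O(m)$ quadratic polynomials whose rational coefficients have bit length at most $L$. If $\inf Y>0$, then $\inf Y\ge2^{-L\,2^{\mathrm{poly}(m)}}$.*

*Proof of Theorem 2.* Let $Y$ be the set of all $\varepsilon\ge0$ for which some flow has $e\ge-\varepsilon$. This set is closed, so its infimum is positive if the instance is infeasible. By Fact 2, we can choose $K=\mathrm{poly}(m)+O(\log L)$ such that Theorem 1 returns a flow exactly when the instance is feasible.

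Next, let the instance be feasible, and let $\delta$ be a power of two. Let $Y$ be the set of all $\varepsilon\ge0$ for which some flow meets the guarantees of Theorem 1 but has distance at least $\delta$ from every optimal flow. By compactness, $Y$ is closed, and it does not contain $0$. Fact 2 applies with bit length $O(L+\log(1/\delta))$. Hence $K=\mathrm{poly}(m)+O(\log L+\log\log(1/\delta))$ forces the output to lie within $\delta$ of an optimal flow.

Finally, by Fact 2, two distinct optimal values differ by at least $2^{-L2^{\mathrm{poly}(m)}}$. The same holds for an optimal value and a rational threshold. The cost is $2^{O(L)}$-Lipschitz, so the preceding paragraph gives enough accuracy to decide the comparison, including equality. ∎

## 3.2 Reducing from PosSLP

We simulate a circuit in the optimal prices. Representing a number as a difference of two monotone computations is a standard device, used for semidefinite programs by Tarasov and Vyalyi [2008].

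For $X,Y>0$, let $H(X,Y)$ be the unique $H>0$ with
$$X/H+2(Y/H)^{1/3}=3 .$$
This function is nondecreasing and positively homogeneous, and its value lies between $X$ and $Y$. A *mean circuit* starts from the constant $1$. Each of its gates is either $H(X,Y)$ or a linear gate $(X_1+\dots+X_j)/k$, where $j$ and $k$ are positive integers bounded by a constant.

**Lemma 9.** *From a PosSLP instance of size $n$, we can construct in polynomial time a mean circuit with outputs $X^+,X^-\in[1,2]$ such that $|X^+-X^-|\ge2^{-2^{O(n)}}$, and $X^+>X^-$ exactly when the given circuit is positive.*

*Proof.* A pair of gates represents their difference. Swapping the pair negates this number, and averaging pairs averages the numbers. Implicit differentiation gives $H(1+t,1)=1+\frac35t-\frac6{125}t^2+O(t^3)$. So for $X,Y\in[B,B(1+\theta)]$,
$$\frac{3X+2Y}5-H(X,Y)=\frac6{125}\cdot\frac{(X-Y)^2}B\,(1+O(\theta)).$$
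We call the passage from $(X,Y)$ to this pair *squaring*.

Start with $(1+1/k_0,1)$ for a large constant $k_0$, and square $i$ times. This gives a pair $(B(1+\theta),B)$ with $2^{-O(2^i)}\le\theta\le2^{-2^i}$. All later gates will be means of earlier ones, and hence stay in $[B,B(1+\theta)]$.

Replace the output $z$ of the given circuit by $2z-1$, so that it is nonzero. Write the computation as $n'=O(n)$ layers of registers, including registers for $0$ and $1$. We can arrange that each register equals $z_1z_2\pm z_3z_4$ for four registers of the preceding layer. All values are at most $M:=2^{2^{n'}}$ in absolute value.

Put $\theta_0:=\theta$ and $\theta_{j+1}:=\frac3{250}\theta_j^2$. In layer $j$, represent $z$ by a pair with difference $B\theta_j\tilde z$, where $\tilde z$ approximates $z$. Since
$$z_1z_2=\Big(\frac{z_1+z_2}2\Big)^2-\Big(\frac{z_1-z_2}2\Big)^2,$$
a register of the next layer is obtained by averaging four signed squares.

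As long as the largest error $|\tilde z-z|$ is at most $1$, each layer multiplies it by $O(M)$ and adds $O(\theta M^2)$. For a sufficiently large $i=O(n)$, the final error is below $1/2$. As $\theta_{n'}\ge2^{-2^{O(n)}}$, the output pair has the required properties. ∎

*Proof of Theorem 3.* Membership in $\mathrm P^{\mathrm{PosSLP}}$ follows from Theorem 2.

For hardness, take the circuit of Lemma 9. By inserting copy gates, we arrange it in levels as follows. The constant is on level $0$, and the two outputs share a level. A linear gate reads the preceding level.A gate $H(X,Y)$ reads $X$ from the preceding level and $Y$ from three levels below.

*Construction.* The constant becomes a node $t$, and every gate becomes a node.

- A linear gate with denominator $k$ has *weight* $k$, and has an arc to each of its arguments, counted with multiplicity.
- A gate $H(X,Y)$ has weight $3$. It has one arc to $X$ and two parallel arcs to a private helper node, which has one arc to $Y$.
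- Each gate of weight $k$ is the end of $k$ private *feeder* paths, each with $J$ arcs. We will choose $J=O(n)$.

All these arcs have capacity $1$, gain $x-x^2/2$ and no cost. Let $m$ be the size of the final network, and write $d_a:=1-x_a$. Choose the demands so that the constraint at each of these nodes $v\ne t$ reads

$$\sum_{a\in\delta^+_v}d_a\ge\sigma_v+\frac12\sum_{a\in\delta^-_v}d_a^2 .\tag{14}$$

Here $\sigma_v=1/(4m)$ at the start of a feeder, and $\sigma_v=0$ elsewhere. The node $t$ has demand $m$. A source with supply $3m$ has a lossless arc to $t$, with capacity $2m$ and cost $1$ per unit.

Saturating the source arc and taking $d_a=1/m$ on all other arcs gives a strictly feasible flow. Fix an optimal flow and optimal prices $p$. The source has spare supply, and its arc is strictly between its bounds, so $p_t=1$. On every other arc $a=(v,w)$ with $p_w>0$, the best response is $d_a=\min\{1,p_v/p_w\}$.

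*Positivity of the prices.* The right side of (14) is positive at all feeder nodes and gates. Such a node therefore has a positive price whenever all its out-neighbours do.

Consider the helper $o$ of a gate $v=H(X,Y)$ with $p_X,p_Y>0$, and suppose that $p_o=0$. Then $d_{(o,Y)}=0$, so (14) forces $d_{(v,o)}=0$, and hence $p_v=0$. But then $d_{(v,X)}=0$, which violates (14) at $v$.

By induction over the levels, all prices outside the source are positive. Hence (14) is tight everywhere.

*The prices simulate the circuit.* By tightness, every feeder contributes the same amount $\eta\le2^{-2^J}$ to the right side of (14) at its gate. Induction in topological order gives $d_a\le2m\eta$ on all arcs leaving gates or helpers. A gate $v$ of weight $k$ therefore has

$$\frac1\eta\sum_{a\in\delta^+_v}d_a\in\big[k,\ k(1+2m^3\eta)\big].\tag{15}$$

In particular, $d_a=p_v/p_w$ on every lossy arc, so the flow determines the prices.

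For a node $v$ on level $i$, put $Q_v:=\eta^i/p_v$. For a linear gate with arguments $X_1,\dots,X_j$, the left side of (15) equals $(Q_{X_1}+\dots+Q_{X_j})/Q_v$. For $v=H(X,Y)$, tightness at the helper gives $p_o/p_Y=(p_v/p_o)^2$. The left side of (15) then equals
$$Q_X/Q_v+2(Q_Y/Q_v)^{1/3}.$$
So the numbers $Q_v$ evaluate each gate correctly up to a factor $(1+2m^3\eta)^3$. By monotonicity and homogeneity, they match the exact values up to a factor $(1+2m^3\eta)^{3m}$. For a sufficiently large $J=O(n)$, we conclude that $p_{X^+}<p_{X^-}$ exactly when $X^+>X^-$.

*The additional arc.* Add one more lossy arc of the same kind, from $X^+$ to $X^-$. Zero flow on it is a best response exactly when $p_{X^-}\le p_{X^+}$. If this holds, the old flow remains optimal.

Conversely, suppose the old flow remains optimal. Then it is a best response to optimal prices of the new instance. These prices equal $p$, since the flow determines them, and so $p_{X^-}\le p_{X^+}$.

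The arc therefore lowers the optimal value exactly when the PosSLP instance is positive. ∎

# 4 Discussion and future directions

## 4.1 Model assumptions

Our bounds count operations on numbers that may have exponentially many bits. By Theorem 3, exact cost comparison is possible in polynomial bit complexity if and only if $\mathrm{PosSLP}\in\mathrm P$. The hardness proof uses directed arcs and free supplies. We have not proved PosSLP-hardness for feasibility alone, for comparison with a rational threshold, or for undirected grids with strictly positive production costs.

We also neither prove nor refute the suggestion of Rothschild [2023] that the slack of a strictly feasible instance is at worst exponentially small. In the arithmetic model, Theorem 2 makes this assumption unnecessary. Since the only feasible flow may be irrational, the flow itself can in general only be approximated by rational operations.

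## 4.2 Algorithmic directions

The polynomial in Theorem 1 has high degree, and we make no claim of practical efficiency. Some dependence on $K$ is unavoidable. From fixed rational inputs, $k$ operations produce denominators of at most $2^{2^{O(k)}}$. Approximating a quadratic irrational to within $2^{-2^K}$ hence takes $\Omega(K)$ operations; see also Hochbaum [1994].

It remains open whether the dependence on the magnitude of the data can be removed. Another question is whether a similar bound holds for all convex quadratically constrained programs. Our proof uses the network structure in Fact 1, in Lemmas 4 and 5, and in the lattice structure of $Z$.

# 5 Summary

We showed that min-cost generalized flows with concave quadratic gains and convex quadratic costs can be approximated to doubly exponential accuracy in polynomially many arithmetic operations, without strict feasibility. This gives exact tests for feasibility and optimal cost in the arithmetic model, also for the simplified dynamic optimal power flow problem. In the bit model, deciding whether a new arc lowers the optimal cost is polynomial-time equivalent to PosSLP.
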